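# OUTLIER DETECTION VIA RIDGE-COHERENT SUBSETS: THE EXACT MASKING THRESHOLD OF A WELL-CONDITIONED COVARIANCE SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far away a positive fraction of outliers can hide when $p/n\to c\in(0,\infty)$, including the case $p>n$. The clean data follow an independent components model with four finite moments. Their covariance matrix is unknown, with eigenvalues that are bounded away from zero and infinity and have limiting distribution $F$. At most a given fraction $\epsilon<1/2$ of the sample is replaced. We construct a procedure, based on ridge distances and an exhaustive subset search, that does not use $F$ and keeps false alarms below any fixed rate. If the outliers are independent of the clean data, it misses only an arbitrarily slowly growing number of those whose true squared Mahalanobis distance exceeds $rp$, for every $r>1$. If they may depend on the clean data, it misses $o(n)$ of them whenever $r>R(F,c/(1-2\epsilon))$, where $R$ is the value of a convex program in free probability. For normal data, no procedure can lower this constant, even if the population eigenvalues are known. The constant exceeds one unless $F$ is degenerate. For inverse Marchenko–Pastur spectra, it has a closed form and is attained by a single ridge.

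*Key words and phrases:* Free probability, high dimension, masking, minimax, random matrices, ridge regularization.

## 1. Introduction

An outlier detection rule can fail by flagging good observations or by overlooking bad ones. The second failure, called masking, occurs because outliers distort the estimates against which they are judged. A high breakdown point keeps this distortion finite, but in high dimensions it does not keep it small (Rocke (1996)). Davies and Gather (1993) and Becker and Gather (1999, 2001) proposed a more direct criterion: how distant can an outlier be and still escape identification?

For a population with mean $\mu\in\mathbb R^p$ and covariance matrix $\Sigma$, distance is measured by

$$d_i^2(\mu,\Sigma)=(x_i-\mu)^\top\Sigma^{-1}(x_i-\mu).\tag{1.1}$$

For a clean observation this is close to $p$. If $\mu$ and $\Sigma$ were known, we could therefore detect every point beyond $rp$, for any $r>1$.

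Robust procedures replace (1.1) by a surrogate. The minimum covariance determinant estimator of Rousseeuw (1985) needs more observations than variables, and Ro et al. (2015) avoid this by keeping only the diagonal. Boudt et al. (2020) regularize the scatter matrix. Li, Jin and Wu (2024) use the ridge distance

$$d_i^2(\bar x_H,S_H+\lambda I),\tag{1.2}$$

where $\bar x_H$ and $S_H$ are the mean and the covariance matrix, with divisor $|H|$, of a subset $H$. They choose $H$ by the minimum ridge covariance determinant (RICD), prove a 50% breakdown point, and take their cutoff from random matrix theory for $p/n\to c$. Their distribution theory concerns clean samples. It leaves open which outliers can be found in a contaminated sample, and whether ridge distances lose anything.

Existing optimality results do not settle these questions. The rates for robust covariance estimation of Chen, Gao and Ren (2018) and Abdalla and Zhivotovskiy (2022) hold up to constants, and do not vanish when $p/n\to c$. The exact shrinkage results of Ledoit and Péché (2011) and Robinson and Latimer (2025) require a clean training sample.

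Here, we answer both questions to first order, for every limiting spectrum and aspect ratio allowed by Li, Jin and Wu (2024), without their condition that four moments match the normal law. Against outliers that are independent of the clean data, the threshold is $r=1$, as if the parameters were known. Against arbitrary outliers, it is the constant $R(F,c/(1-2\epsilon))$ in (2.3). One procedure, built from (1.2), attains both thresholds without knowing $F$. In contrast, the raw RICD rule can miss all outliers at an exponentially large distance.

Several ingredients have precedents. Intersecting a self-consistent subset with the clean sample is the resilience argument of Steinhardt, Charikar and Valiant (2018). Kong and Valiant (2018) approximate quadratic forms in $\Sigma^{-1}$ by estimable ones for clean data. Peng and Neykov (2026) obtain the effective sample size $n-2k$ for mean estimation with $k$ outliers by posterior symmetrization. Canonne et al. (2023) separate independent from data-dependent contamination in mean testing. Our main new step is a coupling that attains the exact constant for an arbitrary spectrum. It rests on an approximate rotation invariance of the posterior law of $\Sigma$.

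Section 2 presents the procedure and the results, Section 3 evaluates the threshold in an example, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methods and Properties

### 2.1. Model assumptions

The clean sample is

$$x_i^0=\mu+Tz_i,\qquad i=1,\ldots,n,\tag{2.1}$$

where $T$ is a $p\times p$ matrix and $\Sigma=TT^\top$. We observe $x_1,\ldots,x_n$, with $x_i=x_i^0$ for $i$ in an unknown set $A$ of size at least $n-k$. The remaining observations are the outliers, and the bound $k$ is given.

**Condition A1.** $p/n\to c\in(0,\infty)$ and $k/n\to\epsilon\in(0,1/2)$.

**Condition A2.** The eigenvalues of $\Sigma$ lie in $[1/b,b]$ for a constant $b$, and their empirical distribution converges to $F$.

**Condition A3.** The entries $z_{ij}$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment.

Under *arbitrary contamination*, $A$ and the outliers may depend on the clean sample in any way. Under *independent contamination*, $x_i=y_i$ for $i\notin A$, where $(y_1,\ldots,y_n)$ is independent of the clean sample. The $y_i$ may still depend on one another and on $\mu$ and $T$. With probability tending to one, this covers Huber's mixture model with any rate below $\epsilon$.

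We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2. The ridge-coherent subset procedure

Choose integers $\ell\to\infty$ with $\ell=o(n)$, and put $h=n-k$ and $m=n-2k-\ell$. For disjoint index sets with $|C|=m$ and $|L|=\ell$, define

$$D_\lambda(C,L)=\frac1{\ell p}\sum_{i\in L}d_i^2(\bar x_C,S_C+\lambda I).\tag{2.2}$$

**Definition 1.** A set $B$ of $h$ indices is *ridge-coherent* if $\|S_B\|\le\log\ell$ and every $m$-subset $C\subset B$ satisfies the following:

(a) $\operatorname{tr}S_B^2\le2\operatorname{tr}S_C^2$;

(b) $|D_\lambda(C,L)-D_\lambda(C,L')|\le1/\log\ell$ for all $\ell$-subsets $L,L'\subset B\setminus C$ and all $\lambda\in\{1,\ldots,n\}$.

Requirement (b) says that, whichever part of $B$ is used for fitting, the other points lie at about the same ridge distance. Several coherent sets may exist, and each may contain a few distant outliers. We therefore retain a small number of them that nearly cover every other one.

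**Algorithm 1.** The ridge-coherent subset procedure.

*Step 1.* Choose the number $a$ of false alarms allowed, with $1\le a\le n/2$. For a rate $\alpha$, take $a=\lfloor\alpha h\rfloor$. Set $\hat A=\emptyset$.

*Step 2.* While some ridge-coherent $B$ has $|B\setminus\hat A|>a$, replace $\hat A$ by $\hat A\cup B$, using the lexicographically first such $B$.

*Step 3.* Flag the observations outside $\hat A$.

### 2.3. The masking threshold

Fix $\gamma>0$. Let $\sigma$ and $w$ be freely independent operators, where $\sigma$ has law $F$ and $w$ has the Marchenko–Pastur law $\mathrm{MP}(\gamma)$ with mean one and ratio $\gamma$. Let $\mathcal M$ be the von Neumann algebra they generate, let $\tau$ be its trace, and put $s=\sigma^{1/2}w\sigma^{1/2}$. The pair $(\sigma,s)$ is the limit of the population and sample covariance matrices at aspect ratio $\gamma$, and $\tau$ is the limit of $p^{-1}\operatorname{tr}$.

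**Definition 2.** The masking threshold is

$$R(F,\gamma)=\inf\big\{\tau(\sigma g(s)):\ g\text{ real, bounded and Borel},\ g(s)\succeq\sigma^{-1}\big\}.\tag{2.3}$$

The constraint makes the score $x^\top g(S)x$ an upper bound for the true distance. The objective is the value of that score, divided by $p$, at a fresh clean point.

**Proposition 1.** *Let $F$ be supported in $[1/b,b]$. Then $R(F,\gamma)\ge1$, with equality if and only if $F$ is a point mass. Moreover,*

$$R(F,\gamma)\le\frac{\int t\,dF(t)}{\min\operatorname{supp}F},\qquad\text{and}\qquad R(F,\gamma)\le\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\quad\text{if }\gamma<1.$$

The two upper bounds correspond to the Euclidean distance and the sample Mahalanobis distance.

### 2.4. Asymptotic properties

Let $\mathsf M(r)$ be the number of unflagged outliers with $d_i^2(\mu,\Sigma)>rp$.

**Theorem 1.** *Under Conditions A1–A3, Algorithm 1 has the following properties.*

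(i) *Under arbitrary contamination, with probability tending to one, it flags at most $a$ clean observations.*

(ii) *Under independent contamination, for every $r>1$, with probability tending to one,*
$$\mathsf M(r)\le\ell\,(1+k/a).$$

(iii) *Under arbitrary contamination, if $\liminf a/n>0$, then $\mathsf M(r)=o_P(n)$ for every*
$$r>R\Big(F,\frac c{1-2\epsilon}\Big).$$

At a fixed false alarm rate, the bound in (ii) is $O(\ell)$, and $\ell$ may grow as slowly as we like. The threshold one is optimal, since outliers drawn from the clean law cannot be identified.

Next, we show that the threshold in (iii) is optimal. Fix diagonal matrices $\Lambda_p$ satisfying Condition A2. Consider all models with clean law $N(0,U\Lambda_pU^\top)$, where $U$ is orthogonal, and arbitrary contamination. For any procedure, let $\mathrm{FA}_n$ and $\mathrm{MO}_n(r)$ be the suprema over these models of the expected number of false alarms and of $\mathrm E\,\mathsf M(r)$. The procedure may be randomized and may use $\Lambda_p$.

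**Theorem 2.** *Assume Conditions A1–A2, and let $r>0$.*

(i) *If $r<R(F,c/(1-2\epsilon))$, there is a $\delta>0$ such that, for all large $n$, every procedure satisfies*
$$\mathrm{FA}_n+\mathrm{MO}_n(r)\ge\delta n.$$

(ii) *If $r<R(F,c/(1-\epsilon))$, every sequence of procedures with $\mathrm{FA}_n=o(n)$ satisfies $\mathrm{MO}_n(r)/k\to1$.*

Theorem 1 holds along every sequence of these models, and hence uniformly over them. Thus, both error rates can be made arbitrarily small above $R(F,c/(1-2\epsilon))$, and cannot below it. The normal law is least favorable among the laws in Condition A3. By Proposition 1, dependence between the outliers and the clean data strictly raises the threshold for every nondegenerate $F$.

### 2.5. Comparison with the RICD procedure

Let $H$ minimize $\det(S_H+\lambda I)$ over subsets of size $h'=\lfloor n/2\rfloor+1$, and put $f_H=\operatorname{tr}\{S_H(S_H+\lambda I)^{-1}\}$. At any level up to $1/2$, rule (2.5) of Li, Jin and Wu (2024) compares (1.2) with a cutoff of at least $f_H/(1-f_H/h')$.

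**Proposition 2.** *Assume Conditions A1–A3, and fix $\lambda>0$. There is a $\kappa_0>0$ with the following property. If the last $k$ observations are replaced by a nonrandom $y$ with $\|y-\mu\|\le e^{\kappa_0n}$, then, with probability tending to one, this rule flags none of them.*

The threshold of this rule is therefore infinite, even under independent contamination. This extends the known sensitivity of determinant criteria to point masses (Adrover and Yohai (2002)).

### 2.6. Choice of λ

For a point $x$ independent of the fitting sample, with $\mu=0$, a ridge distance measures $x^\top(u_\lambda\Sigma+\lambda I)^{-1}x$ for a scalar $u_\lambda$; see Lemma A.1. In general this is not a multiple of (1.1), but linear combinations over $\lambda$ approximate (1.1). This is why Definition 1 uses a path of values. Against arbitrary contamination, one value suffices for the following family.

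**Theorem 3.** *Let $F$ be the law of the reciprocal of an $\mathrm{MP}(\beta)$ variable, with $0<\beta<1$. Then, for every $\gamma>0$,*

$$R(F,\gamma)=\frac{\sqrt{1/\beta+1/\gamma}+1}{\sqrt{1/\beta+1/\gamma}-1},\tag{2.4}$$

*and the infimum in (2.3) is attained by a multiple of $(t+\lambda^*)^{-1}$, where $\lambda^*=\gamma/\beta$.*

## 3. Numerical Illustration

Table 1 evaluates (2.4) at the aspect ratios and contamination rates simulated by Li, Jin and Wu (2024). The entries are exact limits, rounded, and involve no simulation.

Table 1. Masking thresholds for the inverse Marchenko–Pastur spectrum with $\beta=0.8$.

| Contamination | $c=1$ | $c=2$ | $c=4$ |
|---|---|---|---|
| Independent, any $\epsilon<1/2$ | 1 | 1 | 1 |
| Arbitrary, $\epsilon=0.1$ | 5.63 | 8.03 | 10.80 |
| Arbitrary, $\epsilon=0.2$ | 6.55 | 9.16 | 11.92 |

The Euclidean bound of Proposition 1 is 17.94 throughout. In this example, correlations remain useful under arbitrary contamination, even with four times as many variables as observations.

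## 4. Conclusion

For well-conditioned covariance matrices in proportional dimension, we have found the exact masking thresholds under independent and arbitrary contamination. Ridge distances attain both, provided that subsets are selected by the agreement of their distances.

The results are of first order, and do not cover $r$ equal to the threshold. Algorithm 1 takes exponential time, and its tolerances are chosen for the asymptotic theory. We do not know whether a polynomial-time procedure attains the same thresholds.

## Appendix

We first state the lemmas, and then prove them and the results of Section 2. The letter $K$ denotes a constant, independent of $n$, that may change between occurrences.

The procedures and the distances are invariant under translations and orthogonal maps. By the polar decomposition of $T$, we may take $\mu=0$ and $T=\Sigma^{1/2}$. In $\mathcal M$, we write $\|x\|_j=\tau(|x|^j)^{1/j}$, and $\mathrm E_s$ for the conditional expectation onto the functions of $s$.

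The first two lemmas are known.

**Lemma A.1.** *Let $Z$ be an $m\times p$ matrix with entries as in Condition A3, and let $p/m\to\gamma$. Let $\Sigma$ satisfy Condition A2, and put $S=\Sigma^{1/2}Z^\top Z\Sigma^{1/2}/m$. The following limits hold in probability.*

(i) (Yin, Bai and Krishnaiah (1988).) $\|Z\|/\sqrt m\to1+\sqrt\gamma$.

(ii) (Anderson, Guionnet and Zeitouni (2010), Theorem 5.4.5.) *The matrix $Z^\top Z/m$ is asymptotically free from any nonrandom symmetric matrix with bounded norm and convergent spectral distribution. In particular, $p^{-1}\operatorname{tr}q(\Sigma,S)\to\tau(q(\sigma,s))$ for every noncommutative polynomial $q$.*

(iii) (Rubio and Mestre (2011), Theorem 1.) *For each $\lambda>0$, there is a $u_\lambda\in(0,1]$ such that, for nonrandom $M\succeq0$ with bounded trace,*
$$\operatorname{tr}M\{(S+\lambda I)^{-1}-(u_\lambda\Sigma+\lambda I)^{-1}\}\to0.$$

For (ii), regard $Z$ as an off-diagonal block of a Wigner matrix. The sources of (ii) and (iii) assume more moments. Four suffice because, by (i), truncating and restandardizing the entries changes $Z/\sqrt m$ arbitrarily little in spectral norm. Taking $M=\Sigma/p$ gives

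$$\Theta(\lambda):=\tau\{\sigma(s+\lambda)^{-1}\}=\int\frac{t\,dF(t)}{u_\lambda t+\lambda}.\tag{A.1}$$

**Lemma A.2.** *The following hold with an absolute constant $K$.*

(i) (Seginer (2000).) *For a matrix with i.i.d. centered entries, the expected spectral norm is at most $K$ times the expected largest Euclidean norm of a row or column.*

(ii) (Otto and Villani (2000), with the Ricci curvature $(q-2)/4$ of $SO(q)$.) *Let $q\ge3$, and let $\pi$ be a law on $SO(q)$. There is a coupling of a Haar matrix $O$ and $O'\sim\pi$ such that $\mathrm E\|O-O'\|_F^2\le Kq^{-1}\mathrm{KL}(\pi\,\|\,\mathrm{Haar})$.*

The next two lemmas make Lemma A.1 uniform over subsets.

**Lemma A.3.** *Assume Conditions A1 and A3, and let $W=(z_{ij})/\sqrt n$. Let $\mathcal F_n$ be a nonrandom family of at most $e^{Kn}$ real functions of an $n\times p$ matrix. Suppose that for every $\rho$ there is a $K_\rho$ such that*

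$$|f(V)-f(V')|\le K_\rho\min\{\|V-V'\|,\ \ell^{-1/3}\|V-V'\|_F\}\tag{A.2}$$

*whenever $f\in\mathcal F_n$ and $\|V\|,\|V'\|\le\rho$. Then there are constants $e_f$ with*
$$\max_{f\in\mathcal F_n}|f(W)-e_f|=O_P(\ell^{-1/40}).$$
*Functions that differ by a permutation of the rows have the same constant.*

**Lemma A.4.** *Assume Conditions A1–A3, put $\gamma=c/(1-2\epsilon)$, and compute all statistics from the clean sample. Let $C$ and $L$ range over disjoint sets of sizes $m$ and $\ell$.*

(i) *With probability tending to one, $\|S_H\|+\|\bar x_H\|\le K$ for all $H$ with $|H|\ge m$.*

(ii) *There are constants $e_{n,\lambda}$, tending to $\Theta(\lambda)$ for each fixed $\lambda$, such that*
$$\max_{\lambda\in\{1,\ldots,n\}}\max_{C,L}|D_\lambda(C,L)-e_{n,\lambda}|=O_P(\ell^{-1/40}).$$

(iii) *For every polynomial $q$, $\max_C|p^{-1}\operatorname{tr}q(\Sigma,S_C)-\tau(q(\sigma,s))|=o_P(1)$. The same holds for $h$-subsets, with $c/(1-\epsilon)$ in place of $\gamma$.*

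(iv) *For fixed $\lambda$, and any nonrandom family of at most $2^n$ matrices $M\succeq0$ with $\operatorname{tr}M\le K$ and $\|M\|_F\le K\ell^{-1/3}$,*
$$\max_{M,C}\big|\operatorname{tr}M\{(S_C+\lambda I)^{-1}-(u_\lambda\Sigma+\lambda I)^{-1}\}\big|=o_P(1).$$

The last three lemmas give the lower bound.

**Lemma A.5.** *If $r'<R(F,\gamma)$ and $\eta>0$, there is a polynomial $q$ such that $\kappa=q(\sigma,s)q(\sigma,s)^*$ satisfies*

$$\tau(\kappa\sigma^{-1})>r',\qquad\|\mathrm E_s(\kappa-\sigma)\|_1<\eta.\tag{A.3}$$

In Lemmas A.6 and A.7, $m$ is any sequence with $p/m\to\gamma$. Let $\Sigma_0=U\Lambda_pU^\top$, where $U$ is Haar orthogonal. Given $\Sigma_0$, let $X=(x_1,\ldots,x_m)$ be an i.i.d. $N(0,\Sigma_0)$ sample, and put $S=m^{-1}\sum x_ix_i^\top$. We call the law of $\Sigma_0$ given $X$ the posterior.

**Lemma A.6.** *Condition on $X$. Let $P_1,\ldots,P_J$ be spectral projections of $S$, each of rank at least three, for disjoint intervals of length at most $\Delta$. Let $\mathbb G$ be the product of the rotation groups of their ranges. There are random $O,O'\in\mathbb G$ such that $O$ is Haar and independent of $\Sigma_0$, the matrix $O'\Sigma_0O'^\top$ has the posterior law, and*
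$$\mathrm E\|O-O'\|_F^2\le Kbm\Delta,$$
*where $K$ is absolute.*

**Lemma A.7.** *Let $0<r<R(F,\gamma)$ and $\theta>0$. For every sufficiently small $\delta>0$, $N=\lfloor\delta p\rfloor$ and all large $p$, one can construct jointly $X$, vectors $y_1,\ldots,y_N$, and orthogonal conjugates $\Sigma_1,\Sigma_2$ of $\Lambda_p$ such that:*

(a) *given $\Sigma_1$, the vectors $x_1,\ldots,x_m$ are i.i.d. $N(0,\Sigma_1)$;*

(b) *given $\Sigma_2$, the vectors $x_1,\ldots,x_m,y_1,\ldots,y_N$ are i.i.d. $N(0,\Sigma_2)$;*

(c) $\mathrm E\,\#\{j:y_j^\top\Sigma_1^{-1}y_j\le rp\}\le\theta N$.

**Proof of Lemma A.3.** We approximate each entry by a Lipschitz function of a normal variable. Write $z_{ij}=\phi(\xi_{ij})$, where the $\xi_{ij}$ are independent standard normal and $\phi$ is nondecreasing. Put $v=\ell^{1/20}$, let $\phi_1$ be $\phi$ clipped to $[-v,v]$, and define
$$\phi_2(t)=v^4\int_t^{t+v^{-4}}\phi_1(u)\,du.$$
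Then $\phi_2$ is $2v^5$-Lipschitz, $0\le\phi_2-\phi_1\le2v$, and $\int(\phi_2-\phi_1)\,dt\le2v^{-3}$. Hence, with $z'=\phi_2(\xi)-\mathrm E\phi_2(\xi)$, the centered error $e=z-z'$ satisfies $\mathrm Ee^2\le Kv^{-2}$ and $\mathrm Ee^4\le K$.

Let $e'$ be the centered version of $e\,1\{|e|\le\sqrt n/v\}$, and let $e''=e-e'$. Write correspondingly $W=W'+E'+E''$, each matrix being divided by $\sqrt n$. Since $\mathrm Ee''^2\le Kv^2/n$, we have $\mathrm E\|E''\|_F^2\le Kv^2$.

Next, $\mathrm Ee'^8\le Kn^2v^{-4}$. The squared norm of a row or column of $E'$ therefore has mean at most $Kv^{-2}$ and fourth central moment at most $K/(nv^4)$. The largest of these $n+p$ squared norms has mean at most $K/v$. Lemma A.2(i) gives $\mathrm E\|E'\|\le Kv^{-1/2}$.

The same argument, using variances, gives $\mathrm E\|W'\|\le K$. As a function of $(\xi_{ij})$, $\|W'\|$ has Lipschitz constant $2v^5/\sqrt n\to0$. Together with Lemma A.1(i), this shows that $W$, $W'$ and $W'+E'$ lie in a fixed spectral-norm ball with probability tending to one.

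Let $\Pi$ be the Frobenius projection onto that ball, which is a contraction, and set $e_f=\mathrm Ef(\Pi W')$. This constant is unchanged by row permutations. The map $(\xi_{ij})\mapsto f(\Pi W')$ is $K\ell^{-1/3}v^5n^{-1/2}$-Lipschitz. Gaussian concentration, a union bound and (A.2) now give
$$\max_f|f(W)-e_f|=O_P\big(\ell^{-1/3}v^5+v^{-1/2}+\ell^{-1/3}v\big)=O_P(\ell^{-1/40}).\qquad\square$$

**Proof of Lemma A.4.** Part (i) follows from $S_H+\bar x_H\bar x_H^\top\preceq m^{-1}\sum_{i\le n}x_ix_i^\top$ and Lemma A.1(i).

On spectral-norm balls, the maps from $W$ to $q(\Sigma,S_C)$ and $(S_C+\lambda I)^{-1}$ are Lipschitz for both the spectral and the Frobenius norm, uniformly in $C$ and $\lambda\ge1$. So is the map to the $\ell\times p$ matrix $V_L$ with rows $(x_i-\bar x_C)^\top/\sqrt p$, $i\in L$. We have
$$D_\lambda(C,L)=\ell^{-1}\operatorname{tr}\{V_L(S_C+\lambda I)^{-1}V_L^\top\}.$$
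For a $j\times j$ matrix $Q$, $|\operatorname{tr}Q|/j\le\min(\|Q\|,j^{-1/2}\|Q\|_F)$. Also, $|\operatorname{tr}MQ|\le\min(\|Q\|\operatorname{tr}M,\|M\|_F\|Q\|_F)$. Thus, the families in (ii)–(iv) satisfy (A.2).

By Lemma A.3, it remains to identify the limits along nonrandom choices of $C$, $L$ and $M$. Centering changes $S_C$ by a rank-one matrix of bounded norm. This changes normalized traces by $O_P(1/p)$, and the trace in (iv) by at most $\|M\|/\lambda\to0$. Parts (iii) and (iv) then follow from Lemma A.1.

For (ii), each $x_i$ with $i\in L$ is independent of $S_C$. The conditional variance of $p^{-1}x_i^\top(S_C+\lambda I)^{-1}x_i$ is $O(1/p)$, and its conditional mean tends to $\Theta(\lambda)$. Subtracting the bounded vector $\bar x_C$ does not change the limit. $\square$

**Proof of Lemma A.5.** Suppose that no $\kappa\succeq0$ in $\mathcal M$ satisfies (A.3). Let $L^1$ be the space of real functions integrable under the law of $s$. In $L^1\times\mathbb R$, the convex set
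$$\{(\mathrm E_s(\kappa-\sigma),\ \tau(\kappa\sigma^{-1})):\kappa\succeq0\}$$
is then disjoint from the open convex set $\{(f,t):\|f\|_1<\eta,\ t>r'\}$. By the Hahn–Banach theorem, some nonzero $(g,\alpha_0)\in L^\infty\times\mathbb R$ satisfies
$$\alpha_0\tau(\kappa\sigma^{-1})-\tau\{g(s)(\kappa-\sigma)\}\le\alpha_0t-\tau\{g(s)f(s)\}$$
for all such $\kappa$, $f$ and $t$.

Letting $t\to\infty$ shows that $\alpha_0\ge0$. If $\alpha_0=0$, taking $\kappa=\sigma$ forces $g=0$, so we may assume $\alpha_0=1$. Taking $f=0$ and $t\downarrow r'$ gives
$$\tau\{\kappa(\sigma^{-1}-g(s))\}+\tau(\sigma g(s))\le r'\qquad\text{for all }\kappa\succeq0.$$
Scaling $\kappa$ shows that $g(s)\succeq\sigma^{-1}$, and $\kappa=0$ gives $\tau(\sigma g(s))\le r'$. This contradicts $r'<R(F,\gamma)$.

Hence, some $\kappa\succeq0$ satisfies (A.3). Polynomials in $(\sigma,s)$ are $\|\cdot\|_2$-dense in $\mathcal M$. Approximating $\kappa^{1/2}$ by such a polynomial approximates $\kappa$ in $\|\cdot\|_1$, which preserves both strict inequalities. $\square$

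**Proof of Lemma A.6.** Relative to the invariant prior, the posterior has density proportional to
$$\mathcal L(\Sigma)=\exp\{-\tfrac m2\operatorname{tr}(S\Sigma^{-1})\}.$$
Let $s_1\le\cdots\le s_p$ be the eigenvalues of $S$, with orthonormal eigenvectors $v_i$. Put $\hat\Omega=\mathrm E(\Sigma_0^{-1}\mid X)$ and $\omega_i=v_i^\top\hat\Omega v_i$. We claim that

$$b\ge\omega_1\ge\cdots\ge\omega_p\ge0.\tag{A.4}$$

For $i<j$, let $\Sigma'$ be the conjugate of $\Sigma$ by the map exchanging $v_i$ and $v_j$, and put $d=v_i^\top\Sigma^{-1}v_i-v_j^\top\Sigma^{-1}v_j$. The exchange preserves the prior and reverses the sign of $d$. Thus, $\omega_i-\omega_j$ is a positive multiple of the prior mean of $d\{\mathcal L(\Sigma)-\mathcal L(\Sigma')\}$. This is nonnegative, because $\mathcal L(\Sigma)/\mathcal L(\Sigma')=\exp\{m(s_j-s_i)d/2\}$. The claim follows.

Consider one block $P_j$, of rank $p_j$. On its rotation group, let $\pi_\Sigma$ have Haar density proportional to $\mathcal L(Q\Sigma Q^\top)$. If $\Sigma$ has the posterior law and $Q\sim\pi_\Sigma$, then $Q\Sigma Q^\top$ also has the posterior law. Indeed, the prior is invariant, so this step redraws $\Sigma$ from its conditional law given its orbit (Liu and Sabatti (2000)).

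Jensen's inequality gives
$$\mathrm{KL}(\pi_\Sigma\,\|\,\mathrm{Haar})\le\mathrm E_{\pi_\Sigma}\log\mathcal L(Q\Sigma Q^\top)-\mathrm E_{\mathrm{Haar}}\log\mathcal L(Q\Sigma Q^\top).$$
The Haar mean of $Q^\top SQ$ is the matrix $\bar S$ obtained by replacing the eigenvalues in block $j$ by their average $\bar s$. Averaging over the posterior, we obtain

$$\mathrm E\,\mathrm{KL}(\pi_\Sigma\,\|\,\mathrm{Haar})\le\frac m2\operatorname{tr}\{(\bar S-S)\hat\Omega\}=\frac m2\sum_{i\in\text{block }j}(\bar s-s_i)\omega_i\le\frac m2\,p_j\Delta\,o_j.\tag{A.5}$$

Here $o_j$ is the range of the $\omega_i$ over the block, and we used $\sum(\bar s-s_i)=0$. By (A.4), $\sum_jo_j\le b$.

Now treat the blocks in turn, starting from $\Sigma=\Sigma_0$. At block $j$, given the past, draw $(Q_j,Q_j')$ from the coupling of Haar measure and $\pi_\Sigma$ in Lemma A.2(ii), and replace $\Sigma$ by $Q_j'\Sigma Q_j'^\top$. Every step preserves the posterior, and each $Q_j$ is Haar and independent of the past. Put $O=\prod Q_j$ and $O'=\prod Q_j'$. The factors act on orthogonal subspaces, so (A.5) gives
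$$\mathrm E\|O-O'\|_F^2=\sum_j\mathrm E\|Q_j-Q_j'\|_F^2\le Km\Delta\sum_jo_j\le Kbm\Delta.\qquad\square$$

**Proof of Lemma A.7.** Fix $r'\in(r,R(F,\gamma))$. We choose $\eta$, $\Delta$ and $\delta<1$ small, in this order. In this proof, $K$ depends only on $b$ and $\gamma$.

*Step 1: two covariance matrices with nearly equal block traces.* Take $q$ and $\kappa$ from Lemma A.5. Fix $b_1>b(1+\sqrt\gamma)^2$, so that the event $\mathcal E=\{\|S\|\le b_1\}$ has probability tending to one. On $\mathcal E$, put
$$\Gamma_1=\operatorname{Re}\{q(\Sigma_0,S)q(\Sigma_0,S)^*\},\qquad\Gamma_2=\Sigma_0,$$
where the real part is entrywise. Both matrices are nonnegative definite, with norms at most a constant $M_0$ that depends on $q$.

Partition $[0,b_1]$ into $J$ intervals $I_j$ of length at most $\Delta$, using no atom of the law of $s$ as an interior endpoint. Put $P_j=1_{I_j}(S)$ and $t_{ij}=\operatorname{tr}(P_j\Gamma_i)$. We bound the indicators above and below by continuous functions and apply Lemma A.1(ii). This gives $(t_{1j}-t_{2j})/p\to\tau\{1_{I_j}(s)(\kappa-\sigma)\}$ in probability. By (A.3) and bounded convergence, for large $p$,

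$$\mathrm E\,1_{\mathcal E}\sum_j|t_{1j}-t_{2j}|\le\eta p.\tag{A.6}$$

*Step 2: two marginal constructions.* Call a block large if its rank exceeds $N$. For $i=1,2$, given $(X,\Sigma_0)$, draw $(O_i,O_i')$ as in Lemma A.6, using the large blocks. Draw a $p\times N$ standard normal matrix $Z_i$ independent of $(X,\Sigma_0,O_i,O_i')$. Set
$$\Sigma_i=O_i'\Sigma_0O_i'^\top,\qquad Y_i=O_i\Gamma_i^{1/2}Z_i,\qquad Y_i'=O_i'\Gamma_i^{1/2}Z_i.$$
Outside $\mathcal E$, use identity rotations, $\Gamma_1=\Gamma_2=\Sigma_0$ and $Z_1=Z_2$.

Let $y_1,\ldots,y_N$ be the columns of $Y_2'$. Each $(X,\Sigma_i)$ has the law of $(X,\Sigma_0)$. Given $(X,\Sigma_0,O_2')$, the $y_j$ are i.i.d. $N(0,\Sigma_2)$. Thus, (a) and (b) hold however the two constructions are coupled. Lemma A.6 also gives

$$\mathrm E\|Y_i-Y_i'\|_F^2\le KNpM_0\Delta.\tag{A.7}$$

*Step 3: coupling the constructions.* Condition on $(X,\Sigma_0)$, with $\mathcal E$ holding. Define the $N\times N$ matrices
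$$\Psi_{ij}=Z_i^\top\Gamma_i^{1/2}P_j\Gamma_i^{1/2}Z_i.$$
The rotation group of a large block acts transitively on its orthonormal $N$-frames. By polar decomposition, we can therefore realize $Y_i$ with $P_jY_i=V_j\Psi_{ij}^{1/2}$ on the large blocks. Here the $V_j$ are independent uniform frames, independent of $Z_i$. We use the same frames for $i=1$ and $i=2$. The other variables of each construction are then drawn from their conditional law given $(X,\Sigma_0,Y_i)$.

A direct calculation gives
$$\mathrm E\|\Psi_{ij}-t_{ij}I\|_F^2=N(N+1)\|\Gamma_i^{1/2}P_j\Gamma_i^{1/2}\|_F^2\le2N^2M_0^2p.$$
Applying $(\sqrt x-\sqrt t)^2\le|x-t|$ to the eigenvalues, we obtain
$$\mathrm E\|\Psi_{ij}^{1/2}-t_{ij}^{1/2}I\|_F^2\le\sqrt N\,\mathrm E\|\Psi_{ij}-t_{ij}I\|_F\le2M_0Np\sqrt\delta.$$
A large block therefore contributes at most $3N|t_{1j}-t_{2j}|+12M_0Np\sqrt\delta$ to $\mathrm E\|Y_1-Y_2\|_F^2$. Any other block contributes at most $2N(t_{1j}+t_{2j})\le4M_0N^2$. With (A.6) and (A.7), this yields

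$$\mathrm E\|Y_1'-Y_2'\|_F^2\le KNp\,(\eta+M_0\Delta+JM_0\sqrt\delta).\tag{A.8}$$

*Step 4: the true distances.* Let $y_j'$ and $\zeta_j$ be the $j$th columns of $Y_1'$ and $Z_1$. In probability,
$$p^{-1}y_j'^\top\Sigma_1^{-1}y_j'=p^{-1}\zeta_j^\top\Gamma_1^{1/2}\Sigma_0^{-1}\Gamma_1^{1/2}\zeta_j\to\tau(\kappa\sigma^{-1})>r',$$
and the law of this quantity does not depend on $j$. If it exceeds $r'$ while $y_j^\top\Sigma_1^{-1}y_j\le rp$, then $\|y_j-y_j'\|^2\ge p(\sqrt{r'}-\sqrt r)^2/b$. The last factor in (A.8) can be made arbitrarily small by choosing $\eta$, then $\Delta$, and then $\delta$. Markov's inequality proves (c). $\square$

**Proof of Theorem 1.** Put $\gamma=c/(1-2\epsilon)$. The inequalities below hold with probability tending to one. They, and all error terms, are uniform in the subsets involved.

(i) Let $B$ be an $h$-subset of $A$, and put $m_j=\int t^jdF$. By Lemma A.4(iii),
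$$p^{-1}\operatorname{tr}S_B^2\to m_2+\frac c{1-\epsilon}m_1^2,\qquad p^{-1}\operatorname{tr}S_C^2\to m_2+\gamma m_1^2.$$
Together with Lemma A.4(i)–(ii), this shows that every such $B$ is coherent. If more than $a$ clean points were flagged, some such $B$ would contain more than $a$ of them, because $a<h$. This contradicts the stopping rule.

We next collect facts needed for (ii) and (iii). The first set added in Step 2 of the algorithm leaves $k$ points uncovered, and each later set covers more than $a$ of these. Hence, $\hat A$ is a union of at most $1+k/a$ coherent sets. It suffices to count the distant outliers in one coherent set $B$.

Since $|A\cap B|\ge m+\ell$, we can choose disjoint $C,L_0\subset A\cap B$ of sizes $m$ and $\ell$. For every $\ell$-subset $L\subset B\setminus C$ and every fixed integer $\lambda\ge1$, coherence and Lemma A.4(ii) give
$$D_\lambda(C,L)=D_\lambda(C,L_0)+o(1)=\Theta(\lambda)+o_P(1).$$
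Put $M_L=(\ell p)^{-1}\sum_{i\in L}x_ix_i^\top$. As $S_C$ and $\bar x_C$ are bounded, the case $\lambda=1$ gives $\operatorname{tr}M_L\le K$. By the Cauchy–Schwarz inequality, replacing $x_i-\bar x_C$ by $x_i$ then changes $D_\lambda$ by $O(p^{-1/2})$. Thus,

$$\operatorname{tr}\{M_L(S_C+\lambda I)^{-1}\}=\Theta(\lambda)+o_P(1).\tag{A.9}$$

Because $S_B\succeq(m/h)(\bar x_B-\bar x_C)(\bar x_B-\bar x_C)^\top$, the matrix $Q_B=n^{-1}\sum_{i\in B}x_ix_i^\top$ satisfies $Q_B\preceq K(S_B+I)$. Definition 1 now gives

$$\|Q_B\|_F\le K\sqrt p,\qquad\|M_L\|_F^2\le\|M_L\|\operatorname{tr}M_L\le K\ell^{-1}\log\ell.\tag{A.10}$$

Finally, if $0<t_j\to\infty$, the functions $(t+t_j)^{-1}$ span a dense subspace of $C[0,K]$. Indeed, the Stieltjes transform of an annihilating signed measure is analytic at infinity and vanishes at every $-t_j$. All moments of that measure therefore vanish.

(ii) Condition on $(y_i)$. Apply Lemma A.4(iv) to those matrices $(\ell p)^{-1}\sum_{i\in L}y_iy_i^\top$ that satisfy its two bounds. By (A.10), these include $M_L$ for every $\ell$-subset $L\subset B\setminus A$. From (A.1) and (A.9),
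$$\operatorname{tr}\{M_Lf(\Sigma)\}=\int tf(t)\,dF(t)+o_P(1)$$
for $f(t)=(u_\lambda t+\lambda)^{-1}$ and each integer $\lambda\ge1$. Since $\lambda/u_\lambda\to\infty$ and $\operatorname{tr}M_L\le K$, this extends to every continuous $f$ on $[1/b,b]$. Taking $f(t)=1/t$ gives
$$\frac1{\ell p}\sum_{i\in L}d_i^2(\mu,\Sigma)=1+o_P(1).$$
Hence, $B$ contains fewer than $\ell$ outliers beyond $rp$, which proves (ii).

(iii) Choose $\eta>0$ and $g_0$ feasible in (2.3), with $\tau(\sigma g_0(s))<r-2\eta$. Given $\theta>0$, the density statement provides a finite linear combination $g$ of the functions $(t+\lambda)^{-1}$, $\lambda=1,2,\ldots$, such that
$$\|g(s)-g_0(s)\|_2\le\theta,\qquad\tau(\sigma g(s))<r-2\eta.$$
The $\|\cdot\|_2$-norm of the positive part of an operator is its distance from the nonpositive cone. Thus, $\|(\sigma^{-1}-g(s))_+\|_2\le\theta$. By Lemma A.4(i) and (iii) and polynomial approximation, the matrix $E_C=(\Sigma^{-1}-g(S_C))_+$ satisfies $\|E_C\|_F\le2\theta\sqrt p$.

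By (A.1) and (A.9), $\operatorname{tr}\{M_Lg(S_C)\}<r-\eta$ for every $L$. So fewer than $\ell$ points of $B\setminus C$ have $x_i^\top g(S_C)x_i\ge(r-\eta)p$. Every other point of $B\setminus C$ beyond $rp$ has $x_i^\top E_Cx_i\ge\eta p$. On the other hand, (A.10) gives
$$\sum_{i\in B}x_i^\top E_Cx_i\le n\|Q_B\|_F\|E_C\|_F\le Knp\theta.$$
Therefore, $\mathsf M(r)\le(1+k/a)(\ell+Kn\theta/\eta)$, where $K$ does not depend on $\theta$. Since $\theta$ is arbitrary, (iii) follows. $\square$

**Proof of Theorem 2.** (i) Apply Lemma A.7 with $m=n-2k$ and $\theta=1/2$, taking $\delta$ so small that $N\le k$. Given all the constructed variables, independently draw $k$ vectors from $N(0,\Sigma_1)$ and $k-N$ vectors from $N(0,\Sigma_2)$. Together with $X$ and the $y_j$, these form one data set of size $n$.

Given $\Sigma_1$, this is a contaminated $N(0,\Sigma_1)$ sample with $n-k$ clean points, in which the $y_j$ are outliers. Given $\Sigma_2$, it is a contaminated $N(0,\Sigma_2)$ sample with $n-k$ clean points, which include the $y_j$.

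By the second description, the expected number of flagged $y_j$ is at most $\mathrm{FA}_n$. By the first description and Lemma A.7(c), the expected number of unflagged $y_j$ is at most $\mathrm{MO}_n(r)+N/2$. Hence, $\mathrm{FA}_n+\mathrm{MO}_n(r)\ge N/2$, which is of order $n$.

(ii) Apply Lemma A.7 with $m=n-k$. Given $(X,\Sigma_1)$, draw $\lfloor k/N\rfloor$ independent copies of $(\Sigma_2,y_1,\ldots,y_N)$. Append all these groups to $X$, and fill any remaining positions with zero.

Each group is clean under its own $\Sigma_2$, so on average at most $\mathrm{FA}_n$ of its members are flagged. Under $\Sigma_1$, all groups consist of outliers. Thus,
$$\mathrm{MO}_n(r)\ge\lfloor k/N\rfloor\{(1-\theta)N-\mathrm{FA}_n\}.$$
Let $n\to\infty$, and then let $\delta$ and $\theta$ tend to zero. $\square$

**Proof of Theorem 3.** Let $\nu\Sigma^{-1}$ have the Wishart law $W_p(\nu,I)$, with $p/\nu\to\beta$. Given $\Sigma$, let $mS\sim W_p(m,\Sigma)$, with $p/m\to\gamma$. By Lemma A.1, $(\Sigma,S)$ converges to $(\sigma,s)$.

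By conjugacy, the law of $\Sigma^{-1}$ given $S$ is $W_p(\nu+m,(\nu I+mS)^{-1})$. Put $G=(\nu I+mS)/(\nu+m)$. Then $(\nu+m)G^{1/2}\Sigma^{-1}G^{1/2}$ has law $W_p(\nu+m,I)$ and is independent of $S$.

Let $\psi(t)=(t+\lambda^*)/(1+\lambda^*)$ and $\beta'=(1/\beta+1/\gamma)^{-1}<1$. By Lemma A.1(ii), the operator $\zeta=\psi(s)^{1/2}\sigma^{-1}\psi(s)^{1/2}$ has law $\mathrm{MP}(\beta')$ and is free from $s$. With $f=\psi g$, the constraint in (2.3) becomes $f(s)\succeq\zeta$, and
$$\tau(\sigma g(s))=\tau(\zeta^{-1}f(s))=\frac{\tau(f(s))}{1-\beta'}.$$
For every spectral projection $e$ of $\zeta$, freeness and the constraint give $\tau(f(s))\tau(e)\ge\tau(\zeta e)$. Hence, $\tau(f(s))\ge\|\zeta\|=(1+\sqrt{\beta'})^2$, and the constant $f=\|\zeta\|$ attains this bound. Thus, $R=(1+\sqrt{\beta'})/(1-\sqrt{\beta'})$, which is (2.4). $\square$

**Proof of Proposition 1.** Every feasible $g$ satisfies
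$$\tau(\sigma g(s))-1=\tau\{\sigma(g(s)-\sigma^{-1})\}\ge b^{-1}\|g(s)-\sigma^{-1}\|_1.$$
So $R\ge1$. If $R=1$, then $\sigma^{-1}$ is a function of $s$, and $\sigma$ commutes with $w=\sigma^{-1/2}s\sigma^{-1/2}$. For the centered operators $\sigma_0$ and $w_0$, freeness then gives
$$0=\tau(\sigma_0w_0\sigma_0w_0)=\tau(\sigma_0^2w_0^2)=\gamma\,\tau(\sigma_0^2).$$
Thus, $F$ is a point mass.

The constant $g=1/\min\operatorname{supp}F$ gives the first upper bound, and with it the converse. For $\gamma<1$, take $g(t)=(1+\sqrt\gamma)^2/t$ on the spectrum of $s$, and use $s\preceq(1+\sqrt\gamma)^2\sigma$ and $\tau(w^{-1})=1/(1-\gamma)$. $\square$

**Proof of Proposition 2.** For an $h'$-subset $H$, put $H_0=H\cap A$ and $Q(H_0)=h'^{-1}\sum_{i\in H_0}x_ix_i^\top$. With probability tending to one, all these matrices have norm at most $K$. Also, all but $o_P(n)$ clean points have $\|x_i\|^2\ge p/(2b)$. We have

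$$0\preceq Q(H_0)-\frac{|H_0|}{h'}\bar x_{H_0}\bar x_{H_0}^\top\preceq S_H\preceq Q(H_0)+yy^\top.\tag{A.11}$$

Writing $\varphi(H_0)=\log\det\{Q(H_0)+\lambda I\}$, we obtain
$$\varphi(H_0)-K\le\log\det(S_H+\lambda I)\le\varphi(H_0)+2\kappa_0n+K.$$

Suppose that $H$ contains fewer than $k/2$ copies of $y$. Exchange a set $E$ of $\lfloor k/2\rfloor$ of its clean members for further copies. By concavity of the log-determinant, $\varphi$ falls by at least
$$\operatorname{tr}[\{Q(H_0)+\lambda I\}^{-1}Q(E)]\ge n/K.$$
For small $\kappa_0$, the exchange lowers the ridge determinant. The minimizer therefore contains at least $k/2$ copies of $y$.

It follows that $S_H\succeq\{k/(2h')\}(y-\bar x_H)(y-\bar x_H)^\top$, so the ridge distance of $y$ is at most $2h'/k=O(1)$. Since $|H_0|\ge h'-k$, the lower bound for $S_H$ in (A.11) has bounded norm and trace at least $n/K$. Thus, $f_H\ge n/K$, and the cutoff exceeds the distance of $y$. $\square$
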